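# The Price of Limited Memory in Fault-Tolerant Multi-Batch Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper proves a trade-off between memory and iterations for minimizing an average of $n$ nonconvex $L$-smooth functions held by unreliable nodes. At each iteration a method broadcasts one point of $\mathbb R^d$, and a uniformly random set of $b$ nodes returns function values and gradients at that point. This models the fault-tolerant setting of multi-batch L-BFGS. Suppose that $\varepsilon$ is sufficiently small and $d$ sufficiently large. We show that every randomized method that keeps $md$ bits between iterations, with $1\le m\le n$, needs
$$\Omega\Big(\frac{L\Delta}{\varepsilon^2}\Big(1+\frac{n}{b\sqrt m}\Big)\Big)$$
iterations to find an $\varepsilon$-stationary point, where $\Delta$ bounds the initial optimality gap. A method based on gradient differences over overlapping samples attains this bound up to logarithmic factors in iterations and memory. In this setting, therefore, the $\sqrt n$ rate of variance reduction requires storage comparable to a full table of gradients.

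## 1. Introduction

Variance-reduced and stochastic quasi-Newton methods compare gradients of the same component function at two points. They obtain such pairs in one of two ways. SPIDER [8] and PAGE [10] evaluate each sampled component twice and store only a few vectors. SAGA [7, 13] evaluates it once and stores a gradient for every component.

The multi-batch L-BFGS method of Berahas, Nocedal and Takáč [4, 5] is designed for platforms on which the first option is unavailable. Nodes fail at random, and each responding node evaluates one gradient. The method forms gradient differences on the *overlap*, the set of nodes that respond in two consecutive iterations. For nonconvex objectives, Theorem 3.7 of [5] gives an iteration bound of order $\varepsilon^{-4}$ for reaching gradient norm $\varepsilon$.

In this paper we ask how far this bound can be improved by any method that receives the same information and has limited memory. Let $\sigma^2\ge\varepsilon^2$ bound the variance of the $n$ node gradients, and let the memory be $md$ bits with $1\le m\le n$. Define
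$$s=\min\Big\{n,\frac{\sigma^2}{\varepsilon^2}\Big\},\qquad K_\star=\frac{L\Delta}{\varepsilon^2}\Big(1+\frac1b\min\Big\{s,\sqrt{\frac{ns}{m}}\Big\}\Big).\tag{1.1}$$
We prove that $\Omega(K_\star)$ iterations are necessary, provided that $L\Delta/\varepsilon^2$ is at least a constant times $\sqrt m$ and that $d$ exceeds $n+L\Delta/\varepsilon^2$ by a logarithmic factor (Theorem 3.4). Since an iteration returns $b$ gradients, there are three regimes.

| Accuracy | Gradient evaluations required |
|---|---|
| $\sigma^2/\varepsilon^2\le n/m$ | $\Omega(L\Delta\sigma^2\varepsilon^{-4})$ |
| $n/m\le\sigma^2/\varepsilon^2\le n$ | $\Omega(\sqrt{n/m}\;L\Delta\sigma\varepsilon^{-3})$ |
| $n\le\sigma^2/\varepsilon^2$ | $\Omega((n/\sqrt m)\,L\Delta\varepsilon^{-2})$ |

The bound is attained, up to logarithmic factors in iterations and memory, throughout the first and third regimes. It is attained in the second when $m\le\sigma^2/\varepsilon^2$ (Theorem 3.5).

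Several lower bounds are known when memory is unrestricted. Carmon et al. [6] prove $\Omega(L\Delta\varepsilon^{-2})$ for exact gradients. Arjevani et al. [1] prove $\Omega(L\Delta\sigma^2\varepsilon^{-4})$ when sample gradients need not be Lipschitz continuous, and $\Omega(L\Delta\sigma\varepsilon^{-3})$ under mean-squared smoothness. For sums of individually smooth functions, the strongest bound we know is the recent $\Omega(n+\sqrt n\,L\Delta\varepsilon^{-2})$ of Peng, Tang and Jia [12]. The last two bounds are tight when samples can be re-evaluated. In the fault-tolerant setting, our second and third regimes raise their leading terms by the factor $\sqrt{n/m}$.

The role of memory in optimization was posed as an open problem by Woodworth and Srebro [16]. Memory lower bounds are known for nonsmooth convex minimization [11] and for streaming regression [14, 15]. We are not aware of one showing that finite-sum variance reduction needs a gradient table. Faults can also be countered by storing the data redundantly [9], which we do not consider.

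Our construction borrows the chain of hidden directions from [1, 6]. It gives each component a weakly correlated copy of each direction, as in [12]. Bounding the posterior mean of a Gaussian score by a number of bits is an idea from distributed estimation [3]. The main new ingredient is Lemma 3.1, which controls such a posterior mean when nodes return repeatedly and the memory can accumulate sums over many nodes.

Section 2 defines the class of methods, Section 3 proves the two bounds, and Section 4 discusses their scope.

## 2. Limited-Memory Multi-Batch Methods

Node $i$ holds a function $f_i:\mathbb R^d\to\mathbb R$, and the objective is
$$F(w)=\frac1n\sum_{i=1}^nf_i(w).$$

### 2.1 Specification of the Methods

A *method with $M$ bits of memory* has a state $\mu_k\in\{0,1\}^M$, with $\mu_0$ fixed. It also has free access to *side information*: a random seed, the iteration counter, and the identities of the nodes that have responded in each iteration so far. Iteration $k$ has three steps.

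1. The method computes $w_k$ from $\mu_k$ and the side information.
2. A set $S_k$ of $b$ nodes is drawn uniformly, independently of the past. The method receives $f_i(w_k)$ and $\nabla f_i(w_k)$ for every $i\in S_k$.
3. The method computes $\mu_{k+1}$ from $\mu_k$, these responses and the side information.

The maps in steps 1 and 3 are arbitrary measurable functions. Thus nonlinear compression is allowed, old points may be revisited, and storage within an iteration is free. Anything cached at the nodes counts as part of the state. We write $M=md$, with $m$ a positive integer.

### 2.2 Overlap and Storage

Multi-batch L-BFGS averages $\nabla f_i(w_{k+1})-\nabla f_i(w_k)$ over $O_k=S_k\cap S_{k+1}$. This set has expected size $b^2/n$ and is not known at iteration $k$. An implementation that does not re-evaluate gradients therefore retains the $b$ gradients of iteration $k$, along with its curvature pairs. In finite precision it belongs to the class above, with $m$ equal to the word length times the number of stored vectors.

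For $m=b$, the square-root term in (1.1), divided by $b$, equals $\sqrt{s/(|S_k|\,\mathbb E|O_k|)}$. At this level of storage, the relevant sample size is the geometric mean of the batch size and the expected overlap.

## 3. Complexity Analysis

We consider problems that satisfy the following conditions.

**Assumptions A.**

1. *Each $f_i$ is twice continuously differentiable and has an $L$-Lipschitz gradient.*
2. *$F(0)-\inf F\le\Delta$.*
3. *$\frac1n\sum_i\|\nabla f_i(w)-\nabla F(w)\|^2\le\sigma^2$ for all $w$.*

With the sampling of Section 2.1, these imply Assumptions B of [5]. Below, $c$ and $C$ denote positive absolute constants that may change from line to line. Mutual information $I$ and relative entropy $\mathrm{KL}$ are measured in nats.

### 3.1 Estimating a Sum with Limited Memory

We begin with an estimation problem. Node $i$ holds a vector $\xi_i$, and its responses are masked by a fixed offset $A_i$. Two responses of the same node can cancel the offset, but only if something about the first has been remembered. The next lemma bounds what can be learned about $\sum_i\xi_i$.

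**Lemma 3.1.** *Let $\xi_i\sim N(0,I_D/D)$ and $A_i\sim N(0,I_{d'}/d')$, $1\le i\le n$, be independent. Put $Z_i=(\xi_i,A_i)$ and $Z=(Z_i)_i$. Let $\beta>0$, and let $U_0,\dots,U_h$ be random states with the following properties.*

*(a) The family $(\xi_i)_i$ is independent of $(U_0,(A_i)_i)$.*

*(b) $I(Z;U_k)\le\mathcal M$ for every $k$.*

*(c) $U_{k+1}$ is a function of $U_k$, a uniform $b$-subset $S$ independent of $(Z,U_k)$, and the vectors*
$$Y_i=\beta A_i+G_k\xi_i,\qquad i\in S.$$
*Here the matrix $G_k$ is a function of $U_k$ and has operator norm at most $\gamma$.*

*If $hb\le n/16$, then*
$$\mathbb E\Big\|\mathbb E\Big[\sum_i\xi_i\,\Big|\,U_h\Big]\Big\|^2\le\frac{512\,hb}{D}\Big(\frac{\mathcal M}{n}+\frac{d'\gamma^2}{\beta^2}\Big).$$

*Proof.* The case $h=0$ follows from (a), so assume $h\ge1$ and hence $n\ge16$.

Reveal each batch one node at a time, in uniformly random order. For $t=kb+l$ with $0\le l<b$, let $W_t$ consist of $U_k$, the first $l$ nodes of the batch, and their vectors $Y_i$. Let $Q_t$ be the set of those nodes, and put $W_{hb}=U_h$.

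Given $(W_t,Z)$, the next node $\iota$ is uniform outside $Q_t$, so each value has probability at most $2/n$. Moreover, $W_{t+1}$ is a function of $(W_t,\iota,Y_\iota)$.

For $R\subset\{1,\dots,n\}$, write $Z_R=(Z_i)_{i\in R}$ and $R+i=R\cup\{i\}$. Define
$$\Xi_R=\sum_{i\notin R}\xi_i,\qquad V_t(R)=\mathbb E\big\|\mathbb E[\Xi_R\mid W_t,Z_R]\big\|^2 .$$
We must bound $V_{hb}(\emptyset)$.

*Step 1: the effect of one response.* On the event $\iota=i$, the conditional expectation of $\Xi_R$ given $(W_t,Z_R,\iota,Y_\iota)$ equals that given $(W_t,Z_R,Y_i)$. Jensen's inequality and orthogonality of martingale increments give
$$V_{t+1}(R)\le V_t(R)+\frac2n\sum_i\mathbb E\Big[\mathbf 1_{i\notin Q_t}\big\|\mathbb E[\Xi_R\mid W_t,Z_R,Y_i]-\mathbb E[\Xi_R\mid W_t,Z_R]\big\|^2\Big].$$
Since $Y_i$ is a function of $(W_t,Z_i)$, the terms with $i\in R$ vanish. For $i\notin R$, split $\Xi_R=\Xi_{R+i}+\xi_i$. In the first part, replacing $Y_i$ by $Z_i$ can only increase the mean-square increment. In the second, the mean-square increment is at most the mean square of the finer conditional expectation. Hence
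$$V_{t+1}(R)\le V_t(R)+\frac4n\sum_{i\notin R}\big(\mathcal A_t(R,i)+\mathcal B_t(R,i)\big),\tag{3.1}$$
where
$$\begin{aligned}\mathcal A_t(R,i)&=\mathbb E\big\|\mathbb E[\Xi_{R+i}\mid W_t,Z_{R+i}]-\mathbb E[\Xi_{R+i}\mid W_t,Z_R]\big\|^2,\\ \mathcal B_t(R,i)&=\mathbb E\big[\mathbf 1_{i\notin Q_t}\|\mathbb E[\xi_i\mid W_t,Z_R,Y_i]\|^2\big].\end{aligned}$$

*Step 2: the terms $\mathcal A_t$.* Put $x_i=\mathbb E[\xi_i\mid W_t,Z_R]$ and $x=\sum_{i\notin R}x_i$. By orthogonality,
$$\mathcal A_t(R,i)=V_t(R+i)-\mathbb E\|x-x_i\|^2\le V_t(R+i)-V_t(R)+2\,\mathbb E\langle x,x_i\rangle .$$
The last terms sum to $2V_t(R)$. Thus, for $|R|=\ell$,
$$0\le\sum_{i\notin R}\mathcal A_t(R,i)\le\sum_{i\notin R}V_t(R+i)-(n-\ell-2)V_t(R).\tag{3.2}$$
Let $\operatorname{avg}_\ell$ denote the average over sets of size $\ell$, and define
$$\bar V_t(\ell)=\frac{\operatorname{avg}_\ell V_t(R)}{(n-\ell)(n-\ell-1)},\qquad \bar{\mathcal B}_t(\ell)=\operatorname{avg}_\ell\frac1n\sum_{i\notin R}\mathcal B_t(R,i).$$
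For $\ell\le n/2$, the average of the right side of (3.2) is
$$(n-\ell)(n-\ell-1)(n-\ell-2)\big(\bar V_t(\ell+1)-\bar V_t(\ell)\big).$$
It follows that $\bar V_t$ is nondecreasing in this range. Averaging (3.1) and using $(n-\ell)(n-\ell-1)\ge n^2/8$, we obtain
$$\bar V_{t+1}(\ell)\le\bar V_t(\ell)+4\big(\bar V_t(\ell+1)-\bar V_t(\ell)\big)+\frac{32}{n^2}\bar{\mathcal B}_t(\ell).\tag{3.3}$$

*Step 3: the terms $\mathcal B_t$.* We use the standard inequality
$$\mathrm{KL}\big(\nu\,\|\,N(0,I_q/q)\big)\ge\tfrac q2\|\operatorname{mean}(\nu)\|^2.\tag{3.4}$$
Condition on the ordered partial batch $Q=Q_t$, which is independent of $(Z,U_k)$. Let $i\notin R\cup Q$ and $O=(U_k,Z_{R\cup Q})$. The pair $(W_t,Z_R)$ is a function of $O$. By Jensen's inequality and (3.4),
$$\mathbb E\|\mathbb E[\xi_i\mid W_t,Z_R,Y_i]\|^2\le\frac2D\big(I(\xi_i;O)+I(\xi_i;Y_i\mid O)\big).$$

Let $\mathcal N=N(0,I_{d'}/d')$, and let $\nu$ be the law of $A_i$ given $(\xi_i,O)$. The conditional law of $Y_i/\beta$ is the translate of $\nu$ by $\delta=G_k\xi_i/\beta$. Its divergence from $\mathcal N$ is
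$$\mathrm{KL}(\nu\|\mathcal N)+d'\langle\operatorname{mean}(\nu),\delta\rangle+\tfrac{d'}2\|\delta\|^2\le2\,\mathrm{KL}(\nu\|\mathcal N)+d'\|\delta\|^2,$$
again by (3.4). Mutual information is at most the expected divergence from any fixed reference law. Therefore
$$I(\xi_i;Y_i\mid O)\le2I(A_i;\xi_i,O)+d'\gamma^2/\beta^2 .$$
By independence, $I(\xi_i;O)+I(A_i;\xi_i,O)=I(Z_i;U_k\mid Z_{R\cup Q})$. Consequently
$$\mathcal B_t(R,i)\le\frac2D\Big(2\,\mathbb E_Q\,I(Z_i;U_k\mid Z_{R\cup Q})+\frac{d'\gamma^2}{\beta^2}\Big).$$

Now take $R$ to be the first $\ell$ entries of a uniform random permutation, and $i$ the next entry. By the chain rule, the information terms sum over $\ell$ to $I(Z;U_k\mid Z_Q)\le\mathcal M$. Since $1/n\le1/(n-\ell)$,
$$\sum_{\ell=0}^{n-1}\bar{\mathcal B}_t(\ell)\le\omega:=\frac4D\Big(\mathcal M+\frac{nd'\gamma^2}{\beta^2}\Big).\tag{3.5}$$

*Step 4: a shrinking window.* Let $\ell_t=\lfloor n/2\rfloor-4t$ and $\Psi_t=\sum_{\ell=0}^{\ell_t}\bar V_t(\ell)$. Summing (3.3) and using (3.5),
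$$\Psi_{t+1}\le\sum_{\ell=0}^{\ell_{t+1}}\bar V_t(\ell)+4\bar V_t(\ell_{t+1}+1)+\frac{32\omega}{n^2}\le\Psi_t+\frac{32\omega}{n^2}.$$
The last inequality holds because each of the four remaining terms of $\Psi_t$ is at least $\bar V_t(\ell_{t+1}+1)$.

By (a), $\Psi_0=0$. Since $\ell_{hb}+1\ge n/4$, monotonicity gives $\frac n4\bar V_{hb}(0)\le32hb\,\omega/n^2$. Thus $V_{hb}(\emptyset)\le128\,hb\,\omega/n$, as claimed. ∎

### 3.2 A Hard Problem

The hard problem has $T$ stages. At stage $j$ the method must estimate a *key* $u_j$ from masked, noisy copies. Presenting the key reveals a *lock* direction $v_j$, and presenting $v_j$ activates the next key. The keys share four blocks of variables, so each has dimension proportional to $d$.

Let $d\ge8T$ and $D=\lfloor d/8\rfloor$. Write
$$w=(p,y_0,y_1,y_2,y_3,z_1,\dots,z_T),$$
where $p\in\mathbb R$, each $y$-block has dimension $D$, and each $z$-block has dimension at least $d/(4T)$. Put $y_{(j)}=y_{j\bmod4}$. Draw the following data independently:

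- $u_j,\xi_{ij}\sim N(0,I_D/D)$ for $1\le i\le n$ and $1\le j\le T$;
- $v_j$ uniform on the unit sphere of block $z_j$;
- $A_i\sim N(0,I_{d+1}/(d+1))$.

Fix a smooth function $\varphi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $0\le\varphi'\le2$. Define
$$\chi(t)=\varphi(t+1)-\varphi(t),\qquad\pi_j(p)=\varphi(p-j+2)-\varphi(p-j-1),\qquad\psi(x,u)=\varphi(2-8\|x-u\|^2).$$
The integer translates of $\chi$ form a partition of unity, and $\chi$ vanishes outside $(-1,1)$. The function $\pi_j$ equals $1$ for $|p-j|\le1$ and $0$ for $|p-j|\ge2$. Both $\psi$ and its gradient vanish when $\|x-u\|\ge1/2$.

Let $\rho(x)=\varrho(\|x\|)\,x/\|x\|$, where $\varrho$ is smooth, $\varrho(t)=t$ on $[0,3]$, $0\le\varrho'\le1$, and $\varrho$ is constant on $[4,\infty)$. The map $\rho$ is the identity on the ball of radius 3. It is 1-Lipschitz, has norm at most 4, and has second derivative bounded by $C$.

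For $1\le j\le T$ set
$$\lambda_j=\psi(z_j,v_j),\qquad\kappa_j=\pi_j(p)\,\psi(y_{(j)},u_j),\qquad e_j=\pi_j(p)\,\varphi\big(4(\lambda_{j-1}+\lambda_j+\lambda_{j+1})\big),$$
with $\lambda_j=1$ for $j\le0$ and $\lambda_j=0$ for $j>T$. Finally, for parameters $0<a\le\beta$, define
$$\begin{aligned}P(w)&=\int_0^p\sum_{j\in\mathbb Z}(1-2\lambda_j)\chi(t-j)\,dt,\qquad N_j(w;\xi)=e_j\langle\xi,\rho(y_{(j)})\rangle,\\ F_0(w)&=600P(w)+\tfrac12\|(y,z)\|^2-\sum_{j=1}^T\Big[e_j\big(8+\langle u_j,\rho(y_{(j)})\rangle\big)+\kappa_j\big(8+\langle v_j,\rho(z_j)\rangle\big)\Big],\\ f_i(w)&=F_0(w)-a\sum_{j=1}^TN_j(w;\xi_{ij})+\beta\langle A_i,(w,T)\rangle.\end{aligned}\tag{3.6}$$

The function $N_j$ is built from a bounded number of factors with bounded derivatives, so
$$|N_j|+\|\nabla N_j\|+\|\nabla^2N_j\|\le C\|\xi\|,\qquad|\langle\nabla N_j,w\rangle|\le CT\|\xi\|.\tag{3.7}$$
The second bound uses three facts: $|p|\le T+2$ on the support of $N_j$; $\nabla\lambda_l=0$ unless $\|z_l\|\le3/2$; and $\|\rho'(y)y\|\le4$.

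Call the data *regular* if all the vectors
$$u_j,\quad\xi_{ij},\quad A_i,\quad n^{-1/2}\textstyle\sum_i\xi_{ij},\quad n^{-1/2}\sum_iA_i$$
have norm in $[3/4,2]$. By Gaussian concentration, this fails with probability at most $CnTe^{-cd}$.

**Lemma 3.2.** *There are absolute constants $C_1\ge1$ and $0<c_0\le1/(8C_1)$ such that the following hold for regular data and $0<a\le\beta\le c_0\sqrt n$.*

*(i) Each $\nabla f_i$ is $C_1(1+a)$-Lipschitz, and $\|\nabla f_i-\nabla F\|\le C_1\beta$.*

*(ii) $F(0)-\inf F\le C_1T$.*

*(iii) $\|\nabla F(w)\|\ge1/4$ whenever $\|z_T-v_T\|\ge1/2$.*

*Proof.* At any point, at most four indices satisfy $|p-j|<2$. By (3.7) and regularity, for $c_0$ small enough,
$$\|\nabla f_i-\nabla F_0\|\le C\beta,\qquad\|\nabla^2f_i-\nabla^2F_0\|\le Ca,\qquad\|\nabla F-\nabla F_0\|\le\frac{C\beta}{\sqrt n}\le\frac1{12}.\tag{3.8}$$

(i) Near a given point, a block $z_j$ with $|p-j|\ge4$ enters $F_0$ only through $\frac12\|z_j\|^2-1200\,\mathbf 1_{j<p}\,\lambda_j$. These terms contribute a bounded block-diagonal Hessian. A bounded number of other terms remain, each with bounded Hessian. Thus $\|\nabla^2F_0\|\le C$, and (3.8) gives (i).

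(ii) The factors $8+\langle\cdot,\cdot\rangle$ in (3.6) lie in $[0,16]$, and $P\ge|p|-2(T+1)$. Hence $F_0(0)\le0$ and
$$F_0(w)\ge600|p|+\tfrac12\|(y,z)\|^2-CT.$$
Since $F-F_0$ is $\frac1{12}$-Lipschitz, (ii) follows.

(iii) By (3.8), it suffices to show that $\|\nabla F_0\|\ge1/3$ when $\lambda_T=0$. Let $l=\lfloor p\rfloor$. Then $\partial_pP=1-2\bar\lambda$, where $\bar\lambda$ is a convex combination of $\lambda_l$ and $\lambda_{l+1}$. The other terms of $F_0$ have total $p$-derivative at most $4\cdot2\cdot32=256$ in absolute value. If $\bar\lambda\notin(1/4,3/4)$, then $|\partial_pF_0|\ge300-256$ and we are done.

Otherwise $0\le l\le T-1$, $\lambda_l+\lambda_{l+1}>1/4$, and some $j\in\{l,l+1\}$ has $\lambda_j<1$. This index satisfies $1\le j\le T$ and $\pi_j(p)=e_j=1$. No other stage acts on the block $y_{(j)}$.

If $\kappa_j<1$, put $(x,u)=(y_{(j)},u_j)$. If $\kappa_j=1$, put $(x,u)=(z_j,v_j)$. In both cases $\psi(x,u)<1$, so $\|x-u\|^2>1/8$, and
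$$\nabla_xF_0=x-\rho'(x)^Tu-\nu\,\nabla_x\psi(x,u)$$
for some $\nu\ge0$. The sign holds because $F_0$ is nonincreasing in $\kappa_j$ and in $\lambda_j$. Indeed, $P$ is nonincreasing in $\lambda_j$, and every $e_{j'}$ is nondecreasing in it.

If $\|x\|\le3$, this gradient is $x-u$ times a number that is at least one, so its norm exceeds $1/3$. If $\|x\|>3$, then $\nabla_x\psi=0$ and the norm is at least $3-2=1$. ∎

### 3.3 Lower Bound

We now show that, with constant probability, most stages take many iterations. We will use the implication
$$\|u\|\ge\tfrac34,\quad\|x-u\|<\tfrac12\quad\Longrightarrow\quad x\ne0,\quad\langle x,u\rangle\ge\tfrac12\|x\|.\tag{3.9}$$
It holds because the hypotheses give $2\langle x,u\rangle>\|x\|^2+\frac14\ge\|x\|$.

**Lemma 3.3.** *There are absolute constants $c_1,C_2>0$ with the following property. Let $c_0\le a\le\beta\le c_0\sqrt n$ and $d\ge C_2(n+T)\log(2nT)$. Let $h\ge0$ be an integer with*
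$$hb\Big(\frac{m}{na^2}+\frac1{\beta^2}\Big)\le c_1,\tag{3.10}$$
*and put $K=\lfloor(h+1)T/2\rfloor$. Apply any method with $md$ bits of memory to the random problem (3.6). With probability at least $3/4$, each of $w_0,\dots,w_K$ satisfies $\|z_T-v_T\|\ge1/2$.*

*Proof.* Take $c_1\le1/16$, so that $hb\le n/16$. Say that $w$ *opens stage $j$* if $\|y_{(j)}-u_j\|<1/2$ or $\|z_j-v_j\|<1/2$. For $j\ge1$, let $\theta_j$ be the first $k$ such that $w_k$ opens a stage with index at least $j$. Put $\theta_0=0$.

*Truncated runs.* Fix $j$. In *run $j$*, use the same seed and sets $S_k$, but replace $\lambda_l$ and $\kappa_l$ by zero for all $l\ge j$. Its iterates agree with the true ones up to and including time $\theta_j$. It does not depend on $v_j$ or on the data of later stages. It depends on $u_j$ and $(\xi_{ij})_i$ only through
$$X_i=u_j+a\xi_{ij}.$$

Let $\theta$ be the minimum of $K$ and the first time at which run $j$ opens stage $j-1$. For $j=1$ put $\theta=0$. Before time $\theta$, both $e_j$ and its gradient vanish. Thus $\theta$, $\mu_\theta$ and $w_0,\dots,w_\theta$ can be computed from a run in which $e_j$ is also zero. That run does not depend on $u_j$ or $(\xi_{ij})_i$.

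Let $E_j$ be the event that one of the following occurs in run $j$.

1. An iterate $w_k$ with $k\le K+h$ opens a stage later than $j$ or has $\|z_j-v_j\|<1/2$.
2. An iterate $w_k$ with $k<\theta$ has $\|y_{(j)}-u_j\|<1/2$.
3. An iterate $w_k$ with $\theta\le k\le\theta+h$ has $\|y_{(j)}-u_j\|<1/2$.

We claim that $\mathbb P(E_j)\le1/8$. In cases 1 and 2, the iterate is independent of the vector it must approach. By (3.9) and Gaussian and spherical concentration, these cases have total probability at most $C(K+h+1)Te^{-cd/T}$. This is at most $1/32$ for $C_2$ large.

*Applying Lemma 3.1.* Let $k^*$ be the first time at which case 3 occurs, with $k^*=\infty$ if there is none. Condition on the seed and on all the data except $Z_i=(\xi_{ij},A_i)$, $1\le i\le n$. In particular, $u_j$ is fixed. For $0\le k\le h$, let
$$t_k=\min\{\theta+k,k^*\},\qquad U_k=(\theta,\ t_k,\ \mu_{t_k},\ S_0,\dots,S_{\theta+k-1}).$$
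Thus the memory is frozen once the key has been found.

Property (a) was shown above. For (b), the whole sequence of sets is independent of $Z$, and $(\theta,t_k,\mu_{t_k})$ takes at most $(K+1)(h+1)2^{md}$ values. Hence $I(Z;U_k)\le2md$.

For (c), $\theta$ is a stopping time, so $S_{\theta+k}$ is uniform and independent of $(Z,U_k)$. Given $w$, the response of node $i$ is equivalent to
$$\Big(\nabla f_i(w),\ \frac{f_i(w)-\langle\nabla f_i(w),w\rangle}{T}\Big).$$
Up to a term determined by $w$, $i$ and the conditioned data, this vector is $\beta A_i+G\xi_{ij}$. The matrix $G$ is determined by $w$ and the conditioned data. The bounds (3.7) also hold in run $j$, so $\|G\|\le Ca$.

Let $\hat y$ be the normalized block $y_{(j)}$ of $w_{k^*}$ if $k^*<\infty$ and $\|u_j\|\ge3/4$. Let $\hat y=0$ otherwise. Under our conditioning, $\hat y$ is a function of $U_h$. Lemma 3.1, the Cauchy–Schwarz inequality and (3.10) give, after the conditioning is removed,
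$$\mathbb E\Big\langle\hat y,\sum_i\xi_{ij}\Big\rangle\le Ca\sqrt{c_1}.\tag{3.11}$$

*From the sum to the key.* The Gaussian vector $\zeta=au_j-\sum_i\xi_{ij}$ is uncorrelated with every $X_i$. It is therefore independent of run $j$ and of $\theta$. Its covariance is $(a^2+n)I_D/D\preceq2nI_D/D$.

The vector $\hat y$ is either zero or one of at most $h+1$ unit vectors that are determined by run $j$ and $\theta$. The usual bound on a maximum of Gaussians gives
$$\mathbb E\langle\hat y,\zeta\rangle\le\sqrt{4n\log(h+2)/D}.$$
Adding (3.11) and using (3.9),
$$\frac a2\,\mathbb P(\hat y\ne0)\le a\,\mathbb E\langle\hat y,u_j\rangle\le Ca\sqrt{c_1}+\sqrt{4n\log(h+2)/D}.$$
Since $a\ge c_0$, we can choose $c_1$ small and $C_2$ large so that $\mathbb P(\hat y\ne0)\le1/16$ and $\mathbb P(\|u_j\|<3/4)\le1/32$. This proves the claim.

*Adding the stages.* If $\theta_{j-1}\le K$, then $\theta\ge\theta_{j-1}$ in run $j$. If in addition $E_j$ does not occur, then $\theta_j\ge\theta_{j-1}+h+1$.

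By Markov's inequality, with probability at least $3/4$, fewer than $T/2$ of the events $E_j$ occur. On that event, $\theta_T\le K$ would imply $\theta_T>(h+1)T/2\ge K$, a contradiction. Hence $\theta_T>K$. ∎

Lemmas 3.2 and 3.3 yield the main result.

**Theorem 3.4.** *There are absolute constants $c,C>0$ such that the following holds. Let $1\le b\le n$, $1\le m\le n$, $0<\varepsilon\le\sigma$, and*
$$\frac{L\Delta}{\varepsilon^2}\ge C\sqrt m,\qquad d\ge C\Big(n+\frac{L\Delta}{\varepsilon^2}\Big)\log\frac{2nL\Delta}{\varepsilon^2}.$$
*For every method with $md$ bits of memory, there is a problem on $\mathbb R^d$ satisfying Assumptions A for which, with $K_\star$ as in (1.1),*
$$\mathbb P\big(\|\nabla F(w_k)\|>\varepsilon\ \text{ for all }k\le cK_\star\big)\ge\frac23 .$$

*Proof.* Put $\beta=c_0\sqrt s$. We use one of the two choices
$$a=c_0,\quad h=0,\qquad\text{or}\qquad a=c_0\max\{1,\sqrt{ms/n}\},\quad h=\lfloor c_1\beta^2/(2b)\rfloor.$$
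Both satisfy $c_0\le a\le\beta\le c_0\sqrt n$ and (3.10). Define
$$T=\Big\lfloor\frac{L\Delta}{64C_1^2(1+a)\varepsilon^2}\Big\rfloor,\qquad\tau=\frac{8C_1(1+a)\varepsilon}{L},\qquad\tilde f_i(w)=8\varepsilon\tau\,f_i(w/\tau).$$
The hypotheses ensure that $T\ge1$, that Lemma 3.3 applies, and that the data are regular with probability at least $11/12$.

For regular data, Lemma 3.2 shows that each $\tilde f_i$ has an $L$-Lipschitz gradient. The initial gap is at most $8\varepsilon\tau C_1T\le\Delta$. Each gradient deviates from the mean by at most $8\varepsilon C_1\beta\le\sigma$. Thus Assumptions A hold. Under the condition of Lemma 3.2(iii), the rescaled gradient has norm at least $2\varepsilon$.

A method for $(\tilde f_i)$ induces a method for $(f_i)$ with the same memory. So, with probability at least $3/4-1/12=2/3$, the data are regular and no iterate with $k\le(h+1)T/2$ is $\varepsilon$-stationary. By averaging, some fixed regular data have failure probability at least $2/3$.

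The two choices of $(a,h)$ give, respectively,
$$(h+1)T\ge c\,\frac{L\Delta}{\varepsilon^2}\qquad\text{and}\qquad(h+1)T\ge c\,\frac{L\Delta}{\varepsilon^2}\cdot\frac{s}{b\max\{1,\sqrt{ms/n}\}}.$$
The larger of these is at least a constant times $K_\star$. ∎

The theorem shows that the $\varepsilon^{-4}$ rate of [5] cannot be improved while $\sigma^2/\varepsilon^2\le n/m$. This holds however the curvature pairs, step lengths or gradient estimates are chosen.

At high accuracy, where $s=n$, a method needs $m=\Omega((n/b)^2)$ to match the iteration count of fault-free gradient descent, if it can do so with $m\le n$. It needs $m=\Omega(n)$ to match the $\sqrt n\,L\Delta\varepsilon^{-2}$ gradient count of SPIDER and PAGE. With $m=O(1)$, it can gain at most a logarithmic factor over gradient descent that waits for every node at every step.

### 3.4 Upper Bound

To attain the bound we combine overlap differences [4, 5] with normalized steps [8]. The gradient estimates are nested [17] along a binary tree, as in [2].

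One iteration supplies $b$ independent uniform node indices, which we call *draws*. To produce them, generate $b$ independent uniform labels in $\{1,\dots,n\}$ and map the distinct labels into $S_k$ by a uniform random injection.

Put $\Lambda=\lceil\log_2(2n)\rceil$ and $\alpha=\varepsilon/(200L)$. We use two subroutines.

- **Anchor$(x)$.** If $s<n$, average the gradients of $\lceil\sigma^2/(L\alpha)^2\rceil$ draws at $x$. If $s=n$, draw until every node has appeared and compute $\nabla F(x)$ by a running sum.
- **Difference$(x,x',N,H)$.** Draw at $x'$ until $H$ distinct nodes have appeared, and store their gradients. Then draw at $x$ until $N$ draws, counted with repetition, belong to the stored set. Return the average of $\nabla f_i(x)-\nabla f_i(x')$ over those $N$ draws.

Let $q$ be the largest power of two not exceeding $\max\{1,\sqrt{ms/(n\Lambda)}\}$. Let $J$ be the smallest multiple of $q$ that is at least $200\Delta/(\alpha\varepsilon)$. Set
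$$N_\ell=\Lambda4^\ell,\qquad H_\ell=\min\{m,\lceil\sqrt{nN_\ell}\rceil\}.$$

> **Algorithm 1. Nested Overlap Method**
>
> Set $x_0=0$. For $t=0,\dots,J-1$:
>
> 1. If $q$ divides $t$, set $g_t=\text{Anchor}(x_t)$.
> 2. Otherwise, let $2^\ell$ be the largest power of two dividing $t$, put $t'=t-2^\ell$, and set $g_t=g_{t'}+\text{Difference}(x_t,x_{t'},N_\ell,H_\ell)$.
> 3. Round each coordinate of $-\alpha g_t/\|g_t\|$ toward zero to a multiple of $\alpha/(2\sqrt d)$. Add the result to $x_t$ to obtain $x_{t+1}$. If $g_t=0$, do not move.
>
> Return $x_t$ for a uniformly random $t\in\{0,\dots,J-1\}$ chosen in advance.

Every received gradient is first rounded to a fixed grid, with Euclidean error at most $L\alpha/(3\Lambda)$.

**Theorem 3.5.** *Suppose that Assumptions A hold, $1\le b\le n$, $0<\varepsilon\le\sigma$, $1\le m\le\max\{s,n/s\}$ and $L\Delta/\varepsilon^2\ge\sqrt m$. Stopped after $C\Lambda^3K_\star$ iterations, Algorithm 1 returns an $\varepsilon$-stationary point with probability at least $2/3$. It uses at most*
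$$C(m+\Lambda)\,d\log\frac{2nd\sigma L\Delta}{\varepsilon^3}$$
*bits of memory.*

*Proof.* *Accuracy.* Whenever Difference is called, $q\ge2$ and $N_\ell\le\Lambda q^2\le m\le n$. Hence $H_\ell\ge N_\ell$.

The stored set is a uniform $H_\ell$-subset, and the accepted draws are independent and uniform in it. With unrounded gradients, Difference is therefore conditionally unbiased, with variance at most
$$\Big(\frac1{H_\ell}+\frac1{N_\ell}\Big)L^2(2^\ell\alpha)^2\le\frac{2L^2\alpha^2}{\Lambda}.$$
Anchor has mean-square error at most $L^2\alpha^2$. Each $g_t$ is the sum of one anchor and at most $\Lambda$ differences, whose errors are orthogonal. Rounding adds an error of at most $L\alpha$. Thus $\mathbb E\|g_t-\nabla F(x_t)\|\le3L\alpha$.

The rounded step has length at most $\alpha$ and differs from the unrounded step by at most $\alpha/2$. Smoothness gives
$$F(x_{t+1})\le F(x_t)-\frac\alpha2\|\nabla F(x_t)\|+2\alpha\|g_t-\nabla F(x_t)\|+\frac{L\alpha^2}2 .$$
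Summing over $t$,
$$\frac1J\sum_{t<J}\mathbb E\|\nabla F(x_t)\|\le\frac{2\Delta}{\alpha J}+13L\alpha\le\frac\varepsilon{12}.$$
The output of the unstopped method therefore fails with probability at most $1/12$.

*Iterations.* Collecting $H$ distinct nodes takes at most $\Lambda H$ draws in expectation. So Anchor takes at most $Cs\Lambda$ expected draws, and Difference at level $\ell$ takes at most
$$\Lambda H_\ell+\frac{nN_\ell}{H_\ell}\le3\Lambda\sqrt{nN_\ell}+\frac{nN_\ell}{m}.$$

If $q=1$, only Anchor is used, and $s\le2\sqrt\Lambda\min\{s,\sqrt{ns/m}\}$.

If $q\ge2$, then $ms>n$. Hence $m\le s$, and the minimum in (1.1) is $\sqrt{ns/m}$. Level $\ell$ is used in a fraction $2^{-\ell-1}$ of the steps. The expected number of draws per step is thus, on average, at most
$$C\Big(\frac{s\Lambda}{q}+\Lambda^{5/2}\sqrt n+\frac{n\Lambda q}{m}\Big)\le C\Lambda^3\sqrt{\frac{ns}m}.$$

A step that uses $r$ draws takes at most $2+r/b$ iterations. Also $J\le CL\Delta/\varepsilon^2$, because $q\le\sqrt m$. In both cases the expected number of iterations is at most $C\Lambda^3K_\star$. Stopping at four times this bound adds at most $1/4$ to the failure probability.

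*Memory.* The method stores at most $m$ gradients, a running sum and the output. It also stores the iterates and accumulated sums for the $O(\Lambda)$ indices obtained from $t$ by clearing low-order bits. All counters are functions of the side information.

Every stored vector lies on a grid. Moreover, $\|x_t\|\le\alpha J$ and
$$\|\nabla f_i(x_t)\|\le\sigma\sqrt n+\sqrt{2L\Delta}+L\alpha J.$$
Each coordinate therefore needs at most $C\log(2nd\sigma L\Delta/\varepsilon^3)$ bits. ∎

## 4. Final Remarks

We studied methods that receive one evaluation from each of $b$ random nodes per iteration and retain $md$ bits. For smooth nonconvex problems at high accuracy and in high dimension, their iteration complexity is $L\Delta\varepsilon^{-2}(1+n/(b\sqrt m))$ for all $1\le m\le n$, up to logarithmic factors. Gradient differences on overlaps suffice to attain it. No way of compressing or combining past gradients does substantially better.

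The restriction to one evaluation point per iteration is essential. If a responding node may evaluate two points, SPIDER and PAGE reach the $\sqrt n$ rate with a few stored vectors. Theorem 3.4 measures the storage needed to replace that second evaluation.

Our bounds are not claimed to match when $m>\max\{s,n/s\}$, which can happen only at intermediate accuracy. The hard problem is also nonconvex, and the corresponding trade-off for strongly convex components remains open.
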